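\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\kkk}{\mathbf{k}}
\newcommand{\XXX}{\mathbf{X}}
\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Expect}{\mathbb{E}}

\title{On-line regression in reproducing kernel Hilbert spaces without root finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study on-line prediction of bounded labels under square loss.
  Vovk proved that one algorithm can come within $O((\|D\|+1)\sqrt N)$
  of the $N$-round loss of every rule $D$ in a reproducing kernel Hilbert space.
  We prove this theorem, with its original constants,
  by expanding one square and applying the Cauchy--Schwarz inequality.
  The prediction is a clipped ratio, so no equation has to be solved.
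  A few more lines show that the same predictions satisfy Vovk's small-loss bound,
  for which he used a second algorithm.
  We also derive the two regret bounds of his third theorem from gradient descent,
  without Gram determinants or asymptotics of special functions.
\end{abstract}

\section{Introduction}

In competitive on-line regression the data may be arbitrary,
and an algorithm is judged by how much more it loses than a benchmark prediction rule.
If the benchmark lies in a Hilbert-space ball of known radius,
tuned gradient descent keeps this excess at $O(\sqrt N)$ over $N$ rounds \cite{CLW,ACG}.
Vovk \cite{V05} showed that the radius need not be known:
a single algorithm achieves a bound linear in the norm of the benchmark,
with no logarithmic factor.
His results on universal consistency and on statistical risk
are consequences of this theorem.

Vovk's proof uses defensive forecasting.
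It builds a betting strategy from a kernel that depends on the forecast,
and obtains the forecast from the intermediate value theorem.
Here we use a formula instead.
For labels in $[-1,1]$ and a kernel bounded by $c^2$,
the prediction for an object $x$ is
\[
  \frac{w(x)}{b+c^2+1}
  \quad\text{clipped to $[-1,1]$},
\]
where $w$ is the sum of the past kernel functions weighted by their residuals
and $b\ge0$ is one running number.
This is gradient descent with a step size that tunes itself,
and its analysis is the pair of displays (\ref{eq:step}) and (\ref{eq:regret}) below.

The three theorems are stated in \S\ref{sec:main}, numbered as in \cite{V05},
and proved in \S\S\ref{sec:proof1}--\ref{sec:proof3}.
The algorithm for the first two is written out in kernel form in \S\ref{sec:algorithm}.
Our argument owes ideas both to \cite{V05} and to work on Blackwell approachability;
these debts are detailed in \S\ref{sec:review}.

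\section{Main results}
\label{sec:main}

Fix a nonempty set $\XXX$ and a number $Y>0$.
On round $n=1,2,\dots$ an on-line prediction algorithm sees an object $x_n\in\XXX$,
outputs a prediction $\mu_n$, and then learns the label $y_n\in[-Y,Y]$.
Its loss and the loss of a rule $D:\XXX\to\bbbr$ are
\[
  L_N:=\sum_{n=1}^N(y_n-\mu_n)^2,
  \qquad
  L_N(D):=\sum_{n=1}^N(y_n-D(x_n))^2,
\]
and $L_N-L_N(D)$ is its \emph{regret}.
All guarantees below hold for every sequence of objects and labels.

\subsection*{Reproducing kernel Hilbert spaces}

Throughout, $\FFF$ is a reproducing kernel Hilbert space (RKHS) on $\XXX$.
Thus $\FFF$ is a Hilbert space of real functions on $\XXX$,
and for each $x\in\XXX$ there is $\kkk_x\in\FFF$
with $f(x)=\langle f,\kkk_x\rangle$ for all $f\in\FFF$.
As in \cite{V05}, we assume that
\[
  c:=\sup_{x\in\XXX}\|\kkk_x\|
  =\sup_{x\in\XXX}\,\sup_{\|f\|\le1}|f(x)|
\]
is finite (it is denoted $\mathbf{c}_{\FFF}$ there).
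We may assume $c>0$, since otherwise $\FFF=\{0\}$ and predicting $0$ gives zero regret.

\subsection*{Main theorems}

For $D\in\FFF$ put
\[
  K_D:=\sqrt{c^2+1}\,\sqrt{\|D\|^2+Y^2}.
\]

\begin{theorem}\label{thm:1}
  Some on-line prediction algorithm with $\mu_n\in[-Y,Y]$ satisfies,
  for all $N\ge1$ and $D\in\FFF$,
  \begin{equation}\label{eq:goal1}
    L_N\le L_N(D)+2YK_D\sqrt N.
  \end{equation}
\end{theorem}

\begin{theorem}\label{thm:2}
  The algorithm constructed for Theorem~\ref{thm:1} also satisfies,
  for all $N\ge1$ and $D\in\FFF$,
  \begin{equation}\label{eq:goal2}
    L_N\le L_N(D)+2K_D\sqrt{L_N(D)+K_D^2}+2K_D^2.
  \end{equation}
\end{theorem}

Theorems 1 and 2 of \cite{V05} are these bounds
with $K_D$ increased to $\sqrt{c^2+1}\,(\|D\|+Y)$.
(The small gain could also be extracted from Vovk's proofs.)
The next theorem has smaller lower-order terms and uses a different algorithm.

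\begin{theorem}\label{thm:3}
  Some on-line prediction algorithm with $\mu_n\in[-Y,Y]$ satisfies,
  for all $N\ge1$ and $D\in\FFF$, both
  \begin{equation}\label{eq:goal3a}
    L_N\le L_N(D)
    -2Y^2\ln\left(
      \Gamma\left(\frac N2+1\right)
      U\left(\frac N2+1,0,\frac{c^2\|D\|^2}{2Y^2}\right)
    \right)
  \end{equation}
  and
  \begin{equation}\label{eq:goal3b}
    L_N\le L_N(D)+2Yc\|D\|\sqrt{N+1}+Y^2\ln(N+1)+4Y^2.
  \end{equation}
  Here $U$ is Kummer's function:
  $\Gamma(a)U(a,0,z)=\int_0^\infty e^{-zs}s^{a-1}(1+s)^{-a-1}\dd s$.
\end{theorem}

Theorem 3 of \cite{V05} assumes that $\FFF$ is separable.
It gives (\ref{eq:goal3a}) and, for any small $\delta>0$, the explicit regret bound
\begin{equation}\label{eq:old}
  2Y\max\bigl(c\|D\|,\,Y\delta N^{-1/2+\delta}\bigr)\sqrt{N+2}
  +\frac32Y^2\ln N+\frac{c^2\|D\|^2}{4}+O(Y^2).
\end{equation}
This bound follows from (\ref{eq:goal3b}), with $5Y^2$ as the last term.
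The statement in \cite{V05} also asserts
that the Kummer term in (\ref{eq:goal3a}) is at most (\ref{eq:old}).
At the end of \S\ref{sec:proof3} we prove that comparison for $c\|D\|\ge Y$
and show that it can fail for small $\|D\|$.
By Theorem~\ref{thm:3}, both regret bounds are nevertheless achievable for all $D$.

\section{Some comparisons}
\label{sec:review}

Take $Y=1$, and write $r_n=y_n-\mu_n$,
$w_n=\sum_{i\le n}r_i\kkk_{x_i}$, and $B_n=-\sum_{i\le n}r_i\mu_i$.
Once its games and feature mappings are unwound,
Vovk's proof of his first theorem controls $\|w_n\|^2+B_n^2$
by searching $[-1,1]$ for a root of the cubic equation
\[
  w_{n-1}(x_n)=\bigl(B_{n-1}+\|\kkk_{x_n}\|^2+\mu^2\bigr)\mu,
\]
with a continuity argument for the case where there is none.
We take from that proof the quadratic potential,
the correction that turns $r_n^2$ into $y_n^2-\mu_n^2$,
and the linearization of the loss.

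Two observations make the search unnecessary.
First, the regret bound needs only an upper estimate of $B_n$.
So we may reflect this sum at zero after each update,
which keeps it nonnegative and costs nothing in the potential.
Second, the correction still works
when $\|\kkk_{x_n}\|^2+\mu^2$ is replaced by its upper bound $c^2+1$.
The bracket is now a positive number independent of $\mu$, and we divide by it.
Because the correction has a constant coefficient,
the potential is bounded by a multiple of $\sum(y_n^2-\mu_n^2)$,
and this one sum yields both Theorems~\ref{thm:1} and~\ref{thm:2}.
In \cite{V05} the second theorem has its own algorithm (K29)
and its own potential calculation.

The most elementary treatment of defensive regression that we know
is that of Perdomo and Recht \cite{PR}.
It covers binary labels and linear rules,
and combines a root search and a quadratic potential
with two lemmas on outcome indistinguishability.
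Noarov and Roth \cite{NR} obtain bounds of the types (\ref{eq:goal1}) and (\ref{eq:goal2})
for more general benchmark classes.
Their root, like that of K29, solves an affine equation,
whose coefficients come from three auxiliary on-line learners.
Neither argument gives the constants of Theorem~\ref{thm:1}.

Dividing a running vector by an extra scalar coordinate
is the conic form of Blackwell's method \cite{B}; see \cite{G,ABH,GK}.
Returning the state to the cone after each step
is the idea of regret matching$^+$ \cite{T},
and our reflection is a variant of it.
Kwon \cite{K} and Grand-Cl\'ement, Kwon and Orabona \cite{GKO}
extend the conic method to unbounded domains and general linear losses,
with logarithmic factors in the bounds.
In regression the prediction can be clipped after the object is seen.
This bounds the increments of the scalar coordinate without restricting $D$.

For Theorem~\ref{thm:3} we keep Vovk's plan
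of mixing over a tuning parameter with the Aggregating Algorithm \cite{V90,V01}.
His experts run the kernel algorithm of \cite{GKV},
whose analysis involves Gram determinants,
and he estimates the mixture by an asymptotic expansion of $U$.
Our experts run gradient descent, analyzed as in \cite{CLW},
and then shrink their predictions towards zero,
much as the algorithm of \cite{V01} shrinks those of ridge regression.
The prior is chosen so that the explicit bound comes from an integral known in closed form.

\section{Proof of Theorem~\ref{thm:1}}
\label{sec:proof1}

Dividing the labels, the predictions and $D$ by $Y$
reduces all three theorems to the case $Y=1$,
which we assume in \S\S\ref{sec:proof1}--\ref{sec:proof3}.
Let $\clip s$ be the point of $[-1,1]$ nearest to $s\in\bbbr$.
If $\mu=\clip s$ and $|y|\le1$, then
\begin{equation}\label{eq:clip}
  (y-\mu)s\le(y-\mu)\mu,
\end{equation}
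because $\mu$ lies between $y$ and $s$.

Put $C:=c^2+1$.
Starting from $w_0:=0\in\FFF$ and $b_0:=0$, and writing $r_n:=y_n-\mu_n$, define
\[
  \mu_n:=\clip\frac{w_{n-1}(x_n)}{b_{n-1}+C},
  \qquad
  w_n:=w_{n-1}+r_n\kkk_{x_n},
  \qquad
  b_n:=|b_{n-1}-r_n\mu_n|.
\]
By (\ref{eq:clip}) we have $r_nw_{n-1}(x_n)\le(b_{n-1}+C)r_n\mu_n$, and so
\begin{equation}\label{eq:step}
\begin{split}
  &\bigl(\|w_n\|^2+b_n^2\bigr)-\bigl(\|w_{n-1}\|^2+b_{n-1}^2\bigr)\\
  &\qquad=2r_n\bigl(w_{n-1}(x_n)-b_{n-1}\mu_n\bigr)
    +r_n^2\bigl(\|\kkk_{x_n}\|^2+\mu_n^2\bigr)\\
  &\qquad\le 2Cr_n\mu_n+Cr_n^2
  =C(y_n^2-\mu_n^2).
\end{split}
\end{equation}
Hence $\|w_N\|^2+b_N^2\le CM$, where $M:=\sum_{n=1}^N(y_n^2-\mu_n^2)\le N$.
The convexity of the square, the inequalities $-r_n\mu_n\le b_n-b_{n-1}$,
and the Cauchy--Schwarz inequality give, in turn,
\begin{equation}\label{eq:regret}
\begin{split}
  L_N-L_N(D)
  &\le2\sum_{n=1}^Nr_n\bigl(D(x_n)-\mu_n\bigr)
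  \le2\bigl(\langle D,w_N\rangle+b_N\bigr)\\
  &\le2\sqrt{\|D\|^2+1}\,\sqrt{CM}
  =2K_D\sqrt M.
\end{split}
\end{equation}
Since $M\le N$, this proves (\ref{eq:goal1}).
\qed

\section{Proof of Theorem~\ref{thm:2}}
\label{sec:proof2}

We only need another bound on $M$.
Summing the identity
\[
  y_n^2-\mu_n^2=(y_n-D(x_n))^2+2r_nD(x_n)-(D(x_n)-\mu_n)^2
\]
gives $M\le L_N(D)+2\langle D,w_N\rangle\le L_N(D)+2K_D\sqrt M$.
Therefore
\[
  \sqrt M\le K_D+\sqrt{L_N(D)+K_D^2},
\]
and substituting this into (\ref{eq:regret}) gives (\ref{eq:goal2}).
\qed

\section{Mixing step sizes and proof of Theorem~\ref{thm:3}}
\label{sec:proof3}

In this section $u:=c\|D\|$, the parameter $t$ ranges over $(0,\infty)$,
and $\theta$ abbreviates $t/(1+t)$.

\subsection*{Gradient descent with shrunk predictions}

Expert $t$ starts from $f_0:=0\in\FFF$, computes
\[
  \nu_n:=\clip f_{n-1}(x_n),
  \qquad
  f_n:=f_{n-1}+\frac{\theta}{c^2}(y_n-\nu_n)\kkk_{x_n},
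\]
and predicts $\xi_n(t):=(1-\theta)\nu_n$ on round $n$.
This prediction lies in $[-1,1]$ and is continuous in $t$.

\begin{lemma}\label{lem:expert}
  For all $t$, $N$ and $D\in\FFF$,
  \[
    \sum_{n=1}^N(y_n-\xi_n(t))^2\le L_N(D)+\frac{u^2}{t}+N\theta.
  \]
\end{lemma}
\begin{proof}
  Let $\rho_n:=y_n-\nu_n$ and $e_n:=y_n-D(x_n)$.
  Expanding the square and using (\ref{eq:clip}), we get
  \[
    \frac{c^2}{\theta}\bigl(\|f_{n-1}-D\|^2-\|f_n-D\|^2\bigr)
    \ge2\rho_n(\rho_n-e_n)-\theta\rho_n^2
    \ge\rho_n^2-\frac{e_n^2}{1-\theta};
  \]
  the last step is $((1-\theta)\rho_n-e_n)^2\ge0$.
  Summation gives $(1-\theta)\sum_n\rho_n^2\le L_N(D)+u^2/t$.
  Finally, $y_n-\xi_n(t)=(1-\theta)\rho_n+\theta y_n$,
  and by convexity the square of this is at most $(1-\theta)\rho_n^2+\theta$.
\end{proof}

\subsection*{The Aggregating Algorithm}

The next lemma is standard \cite{V90,V01}.
We include a proof, which uses Hoeffding's lemma as in \cite{V07}.
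That lemma \cite{H} says that a random variable $\sigma\in[-1,1]$ with mean $\mu$
satisfies $\Expect e^{s(\sigma-\mu)}\le e^{s^2/2}$ for all $s\in\bbbr$.

\begin{lemma}\label{lem:AA}
  Let $p$ be a positive function on $(0,\infty)$ with $\int p\le1$.
  Some algorithm with $\mu_n\in[-1,1]$ satisfies $L_N\le-2\ln Z_N$ for all $N$, where
  \[
    Z_N:=\int_0^\infty\exp\Bigl(-\frac12\sum_{n=1}^N(y_n-\xi_n(t))^2\Bigr)p(t)\dd t.
  \]
\end{lemma}
\begin{proof}
  On round $n$ let $\xi:=\xi_n(t)$,
  where $t$ is random with density proportional to the integrand of $Z_{n-1}$.
  Put $g(y):=\Expect e^{-(y-\xi)^2/2}$, so that $Z_n=g(y_n)Z_{n-1}$.
  Predict $\mu=\mu_n:=\frac12\ln(g(1)/g(-1))$, which is in $[-1,1]$ because $|\xi|\le1$.
  The function
  \[
    G(y):=e^{(y-\mu)^2/2}g(y)=\Expect e^{(\xi-\mu)(y-\mu)-(\xi-\mu)^2/2}
  \]
  is convex, and $G(1)=G(-1)$ by the choice of $\mu$.
  Hoeffding's lemma for $\sigma\in\{-1,1\}$ with mean $\mu$
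  shows that this common value is at most $1$.
  So $G\le1$ on $[-1,1]$, and $Z_n\le e^{-(y_n-\mu_n)^2/2}Z_{n-1}$.
  Since $Z_0\le1$, the claim follows.
\end{proof}

\subsection*{Proof proper}

By the two lemmas, the regret is at most $-2\ln A(p)$, where
\[
  A(p):=\int_0^\infty e^{-u^2/(2t)-N\theta/2}\,p(t)\dd t.
\]
We use one weight function for each of the two bounds:
\[
  p_1(t):=(1+t)^{-5/2}e^{\theta/2},
  \qquad
  p_2(t):=(2\pi t)^{-1/2}e^{-t/2}.
\]
Here $\int p_2=1$ and, by the Cauchy--Schwarz inequality,
\[
  \int_0^\infty p_1(t)\dd t=\int_0^1\sqrt{(1-\theta)e^\theta}\dd\theta\le\sqrt{e-2}<\frac67.
\]
So we may take $p:=p_1+p_2/7$.

Since $e^{-\theta}\ge1-\theta=1/(1+t)$ and $N\ge1$,
\begin{equation}\label{eq:I}
  A(p)\ge A(p_1)\ge I:=\int_0^\infty e^{-u^2/(2t)}(1+t)^{-N/2-2}\dd t.
\end{equation}
The substitution $s=1/t$ shows that $I=\Gamma(N/2+1)\,U(N/2+1,0,u^2/2)$,
which proves (\ref{eq:goal3a}).

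For the second bound we use the classical integral
(\cite{AS}, 7.4.3, after a change of variable)
\[
  \int_0^\infty e^{-u^2/(2t)-mt/2}\frac{\dd t}{\sqrt{2\pi t}}
  =\frac{e^{-u\sqrt m}}{\sqrt m},
  \qquad u\ge0,\ m>0.
\]
Since $\theta\le t$, taking $m=N+1$ gives
\[
  A(p)\ge\frac{A(p_2)}{7}\ge\frac{e^{-u\sqrt{N+1}}}{7\sqrt{N+1}}.
\]
As $2\ln7<4$, this proves (\ref{eq:goal3b}).
\qed

\subsection*{The size of the Kummer term}

The theorems are now proved.
It remains to justify what was said in \S\ref{sec:main}
about the comparison between $-2\ln I$ and (\ref{eq:old}).
For $u,m>0$ and $v:=u\sqrt m$, the substitution $t=ue^s/\sqrt m$ and symmetry in $s$ give
\[
  J(m):=\int_0^\infty e^{-u^2/(2t)-mt/2}\dd t
  =\frac{u}{\sqrt m}\int_{-\infty}^\infty e^{-v\cosh s}\cosh s\dd s.
\]
For a lower bound, replace the factor $\cosh s$ by $\cosh(s/2)$
and integrate in the variable $2\sinh(s/2)$.
For an upper bound, use $\cosh s\ge1+s^2/2$ in the exponent.
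Both integrals are Gaussian, and we obtain
\[
  1\le\frac{J(m)}{\sqrt{2\pi u}\,m^{-3/4}e^{-v}}\le e^{1/(2v)}.
\]
Moreover, by (\ref{eq:I}) and the inequalities $1+t\le e^t$ and $1-\theta\le e^{-\theta}$,
\[
  J(N+4)\le I
  =e^{u^2/2}\int_0^1e^{-u^2/(2\theta)}(1-\theta)^{N/2}\dd\theta
  \le e^{u^2/2}J(N).
\]

If $u\ge1$, it follows that $-2\ln I\le2u\sqrt{N+4}+\frac32\ln(N+4)$.
This is at most (\ref{eq:old}), because
$2u(\sqrt{N+4}-\sqrt{N+2})\le2u\le u^2/4+4$.
If instead $u=N^{-1/4}$, it follows that $-2\ln I\ge2N^{1/4}+\frac74\ln N-O(1)$,
whereas for $\delta\le1/4$ the expression (\ref{eq:old})
is $2N^{1/4}+\frac32\ln N+O(1)$.
So the comparison does not hold uniformly in $D$.

\section{The algorithm}
\label{sec:algorithm}

We finish by restating the algorithm of \S\ref{sec:proof1} for general $Y$,
in terms of the kernel $\kkk(x,x'):=\langle\kkk_x,\kkk_{x'}\rangle$.

\bigskip
\noindent\textsc{The clipped ratio algorithm}
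\begin{tabbing}
  \quad\=\quad\=\kill
  \>$b:=0$.\\
  \>FOR $n=1,2,\dots$:\\
  \>\>Given $x_n$, compute
    $s:=\sum_{i<n}(y_i-\mu_i)\kkk(x_i,x_n)\big/(b+c^2+1)$.\\
  \>\>Predict $\mu_n:=\max(-Y,\min(Y,s))$.\\
  \>\>Given $y_n$, set $b:=|b-(y_n-\mu_n)\mu_n/Y^2|$.\\
  \>END FOR.
\end{tabbing}

\noindent
It achieves (\ref{eq:goal1}) and (\ref{eq:goal2}) simultaneously.
For (\ref{eq:goal1}) alone the value of $c$ is not needed,
and $c^2$ may be replaced by $\kkk(x_n,x_n)$ on round $n$.
Indeed, the last expression in (\ref{eq:step}) then becomes
$(\kkk(x_n,x_n)+1)(y_n^2-\mu_n^2)\le C$,
so (\ref{eq:regret}) holds with $N$ in place of $M$.

\begin{thebibliography}{99}

\bibitem{ABH}
J.~Abernethy, P.~L. Bartlett, and E.~Hazan.
Blackwell approachability and no-regret learning are equivalent.
In \emph{Proceedings of COLT}, 2011.

\bibitem{AS}
M.~Abramowitz and I.~A. Stegun, editors.
\emph{Handbook of Mathematical Functions}.
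National Bureau of Standards, 1964.

\bibitem{ACG}
P.~Auer, N.~Cesa-Bianchi, and C.~Gentile.
Adaptive and self-confident on-line learning algorithms.
\emph{Journal of Computer and System Sciences}, 64:48--75, 2002.

\bibitem{B}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem{CLW}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth.
Worst-case quadratic loss bounds for prediction using linear functions and gradient descent.
\emph{IEEE Transactions on Neural Networks}, 7:604--619, 1996.

\bibitem{GKV}
A.~Gammerman, Y.~Kalnishkan, and V.~Vovk.
On-line prediction with kernels and the complexity approximation principle.
In \emph{Proceedings of UAI}, 2004.

\bibitem{G}
G.~J. Gordon.
No-regret algorithms for online convex programs.
In \emph{Advances in Neural Information Processing Systems 19}, 2006.

\bibitem{GK}
J.~Grand-Cl\'ement and C.~Kroer.
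Conic Blackwell algorithm: parameter-free convex-concave saddle-point solving.
arXiv:2105.13203, 2021.

\bibitem{GKO}
J.~Grand-Cl\'ement, J.~Kwon, and F.~Orabona.
Conic-lifting for learning-rate-free convex optimization.
arXiv:2610.39531, 2026.

\bibitem{H}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{K}
J.~Kwon.
A general class of adaptive algorithms for approachability, regret and optimization.
arXiv:2612.35471, 2026.

\bibitem{NR}
G.~Noarov and A.~Roth.
Defensive boosting for online probabilistic forecasting.
arXiv:2608.13554, 2026.

\bibitem{PR}
J.~C. Perdomo and B.~Recht.
In defense of defensive forecasting.
arXiv:2506.11848, 2025.

\bibitem{T}
O.~Tammelin.
Solving large imperfect information games using CFR$^+$.
arXiv:1407.5042, 2014.

\bibitem{V90}
V.~Vovk.
Aggregating strategies.
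In \emph{Proceedings of COLT}, 1990.

\bibitem{V01}
V.~Vovk.
Competitive on-line statistics.
\emph{International Statistical Review}, 69:213--248, 2001.

\bibitem{V05}
V.~Vovk.
On-line regression competitive with reproducing kernel Hilbert spaces.
arXiv:cs/0511058, first posted in 2005; references are to the second version.

\bibitem{V07}
V.~Vovk.
Defensive forecasting for optimal prediction with expert advice.
arXiv:0708.1503, 2007.

\end{thebibliography}
\end{document}
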